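# The Maximum Number of Facets of an Integer Polytope in a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an $n$-dimensional polytope with integer vertices in a box $0\le x\le s$ of volume $V=s_1\cdots s_n$ has at most $C\,n!\,n^{-5/2}\,V^{(n-1)/(n+1)}$ facets, where $C$ is an absolute constant. If $n\ge 6$ and $V\ge n^n$, this bound is attained up to an absolute constant factor in some box of volume at most $V$. For 0/1 polytopes we obtain the bound $O((n-2)!/\sqrt n)$, which improves the bound $O((n-2)!)$ of Fleiner, Kaibel and Rote. We do not prove tightness in the 0/1 case. We also construct, for infinitely many $n$, 0/1 knapsack polytopes with divisible weights and at least $n!/2^{O(n)}$ facets.

**Keywords:** 0/1 polytope, complete description, integer programming, number of facets, sequential knapsack polytope.

## 1 Introduction

Consider an integer program with bounded variables,

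$$(IP)\qquad \max\{\gamma^Tx:\ Ax\le b,\ \ x_i\in\{0,\dots,s_i\}\text{ for } i=1,\dots,n\},$$

where $n\ge2$ and the $s_i$ are positive integers. The convex hull of its solutions is an *integer polytope*, that is, a polytope with integer vertices, in the box $0\le x\le s$. We ask how many inequalities a complete description of this polytope can require. Let $\phi(n,V)$ be the largest number of facets of an $n$-dimensional integer polytope in such a box with $s_1\cdots s_n\le V$, and put

$$\Lambda(n,V):=\frac{n!}{n^{5/2}}\;V^{\frac{n-1}{n+1}}.$$

We prove that there is an absolute constant $C$ such that

$$\phi(n,V)\le C\,\Lambda(n,V)\qquad\text{for all } n\ge2,\ V\ge1,$$

$$\phi(n,V)\ge \tfrac1{54}\,\Lambda(n,V)\qquad\text{for all } n\ge6,\ V\ge n^n .$$

In the second range, $\phi$ is therefore determined up to a factor that depends on neither parameter. The case $V=1$ of the upper bound says that an $n$-dimensional 0/1 polytope has $O((n-2)!/\sqrt n)$ facets.

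Our starting point is the work of Pochet and Weismantel [12] on the sequential knapsack problem, the case of (IP) with a single constraint whose coefficients divide one another. Their complete description is indexed by ordered partitions of subsets of the items, so its size is factorial in $n$. We show that this is unavoidable: for infinitely many $n$, such a polytope can have $n!/2^{O(n)}$ facets, even with 0/1 variables. Factorial growth thus occurs already for an integer program that is easy to solve, and it is natural to ask where the limit for all integer programs lies.

For 0/1 polytopes this question was posed by Fukuda and Ziegler (see [9, 14]). Fleiner, Kaibel and Rote [7] proved that $\phi(n,1)\le30(n-2)!$ for large $n$. To our knowledge this bound has not been improved since it appeared in 2000. Bárány and Pór [4] found the first superexponential lower bound, which was strengthened in [9] and [8]. Recently Castillo and Ferroni [6] proved that $\phi(n,1)\ge(n-O(\log n))!$, so the remaining gap is only quasi-polynomial. Our result shows that $(n-2)!$ is not the true order of growth.

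For fixed $n$, the exponent $\frac{n-1}{n+1}$ goes back to Andrews [1]; see Bárány and Larman [3] for faces of all dimensions. Those bounds are stated in terms of the volume of the polytope itself, with constants that depend on $n$. What is new here is the correct dependence on $n$ for boxes.

As in [1] and [7], we use two facts: facets of integer polytopes cannot be too small, and only few integer normals are short. The additional ingredient is an inequality for arbitrary polytopes in the unit cube. We cut the polytope with a random grid, and in every piece we form the pyramids from the centroid of the piece to the boundary of the original polytope. These pyramids have expected total volume $O(1/\sqrt n)$, whereas the trivial bound is $1$. The proof combines the divergence theorem with a variance estimate, an idea that Ball [2] and Nazarov [11] used for the Gaussian perimeter of convex sets.

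Section 2 moves the polytope into the unit cube and records the two consequences of integrality that we need. Section 3 introduces the grid and proves the inequality just described. The upper bound follows in Section 4. Section 5 contains the two constructions, and Section 6 closes with remarks and open questions.

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for $n$-dimensional volume and $\sigma$ for $(n-1)$-dimensional volume. On the boundary of a polytope, $\nu$ is the outer unit normal, which is defined $\sigma$-almost everywhere. Boxes and cubes are closed and parallel to the axes. The polar of a convex body $K$ is $K^\circ=\{w: w^Ty\le1\text{ for all }y\in K\}$.

## 2 A normalization

In Sections 2 and 4, $P$ is an $n$-dimensional integer polytope in the box $0\le x\le s$, and $V=s_1\cdots s_n$. For a facet $F$ of $P$, let $a_F\in\mathbb Z^n$ be the outer normal with relatively prime entries, and set

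$$w_F:=(s_1a_{F,1},\dots,s_na_{F,n}).$$

Let $Q$ be the image of $P$ under the map $y_i=\frac1{2n}+(1-\frac1n)\frac{x_i}{s_i}$. Then

$$Q\subseteq\Big[\frac1{2n},\,1-\frac1{2n}\Big]^n .$$

We denote corresponding facets of $P$ and $Q$ by the same letter. The facet $F$ of $Q$ has outer unit normal $\nu_F=w_F/\|w_F\|$.

**Lemma 2.1.** Every facet $F$ of $Q$ satisfies
$$\frac{\sigma(F)}{\|w_F\|}\ge\frac1{e\,(n-1)!\,V}.$$

**Proof.** Choose $z\in\mathbb Z^n$ with $a_F^Tz=1$. The facet of $P$ contains an $(n-1)$-simplex with integer vertices, so its Minkowski sum with the segment $[0,z]$ has volume at least $1/(n-1)!$. Divide the $i$-th coordinate by $s_i$ for every $i$. The prism then has volume at least $1/((n-1)!\,V)$, and its height is $1/\|w_F\|$. The remaining homothety multiplies the area of its base by $(1-\frac1n)^{n-1}\ge1/e$. ■

The next lemma bounds the number of normals in a small cube. If the $s_i$ are very unequal, counting integer points alone is not enough for this purpose.

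**Lemma 2.2.** A cube of side $R>0$ contains the vector $w_F$ for at most
$$U(R):=1+\frac{(2R)^n}{V}+2\,(2nR)^{\frac{n-1}2}$$
facets $F$.

**Proof.** Let $M$ be the number of these facets. Put $J=\{i:s_i\le R\}$, $m=|J|$ and $V_J=\prod_{i\in J}s_i$. An interval of length $R$ contains at most $2R/s_i$ multiples of $s_i$ if $i\in J$, and at most one if $i\notin J$. Hence

$$M\le(2R)^m/V_J. \tag{1}$$

This settles the cases $m=0$ and $m=n$.

Let $1\le m\le n-1$, so that $R\ge1$. All normals $a_F$ under consideration have the same restriction $u$ to the coordinates outside $J$. We claim that

$$M\le2\,m!\,V_J. \tag{2}$$

Write $x=(x',x'')$ with $x'\in\mathbb R^J$, and let $P_J$ be the projection of $P$ onto $\mathbb R^J$.

(i) Suppose that $u\ne0$. Each of our facets projects onto an $m$-dimensional integer polytope in $P_J$, which has volume at least $1/m!$. On the projection of $F$, the function
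$$x'\mapsto\max\{u^Tx'':(x',x'')\in P\}$$
is affine with gradient $-(a_{F,i})_{i\in J}$. These gradients are distinct, so the projections have disjoint interiors. Thus $M\le m!\,V_J$.

(ii) Suppose that $u=0$. Our facets project onto distinct facets of $P_J$. If $m=1$, there are at most two. Otherwise fix $i\in J$ and a sign, and consider the facets of $P_J$ whose normal has an $i$-th entry of that sign. Deleting coordinate $i$ maps them onto $(m-1)$-dimensional integer polytopes with disjoint interiors, in a box of volume at most $V_J$. So there are at most $(m-1)!\,V_J$ of them. Summing over the $2m$ choices gives (2).

The product of (1) and (2) yields $M^2\le2\,m!\,(2R)^m\le2(2nR)^{n-1}$. ■

The rest of the proof of the upper bound uses integrality only through these two lemmas.

## 3 Decomposition of the unit cube

We first consider a polytope in a single box. The following estimate will allow us to replace the centroid of the polytope by the midpoint of the box.

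**Lemma 3.1.** Let $B\subseteq\mathbb R^n$ be a box with midpoint $m$. Let $K\subseteq B$ be an $n$-dimensional polytope with centroid $c$, and let $\Gamma=\partial K\cap\operatorname{int}B$. Then
$$\Big|\int_\Gamma\nu^T(c-m)\,d\sigma\Big|\le2\sqrt n\,\operatorname{vol}(B).$$

**Proof.** Let $\alpha_i^+$ and $\alpha_i^-$ be the areas of the intersections of $K$ with the upper and the lower facet of $B$ in direction $i$. Since $\int_{\partial K}\nu\,d\sigma=0$, the integral equals
$$\sum_{i=1}^n(c_i-m_i)(\alpha_i^--\alpha_i^+).$$
Rescaling the coordinates multiplies this expression and $\operatorname{vol}(B)$ by the same factor. We may therefore assume that $B=[-\frac12,\frac12]^n$. Put $p=\operatorname{vol}(K)$ and $\alpha_i=\max\{\alpha_i^+,\alpha_i^-\}\le1$. It suffices to show that $\sum_i|c_i|\alpha_i\le2\sqrt n$.

For $\lambda\in\mathbb R^n$, Jensen's inequality and $\sinh(t)/t\le e^{t^2/6}$ give
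$$e^{\lambda^Tc}\le\frac1p\int_Be^{\lambda^Ty}\,dy\le\frac1p\,e^{\|\lambda\|^2/24}.$$
With $\lambda=12c$ we obtain

$$\|c\|^2\le\tfrac16\ln(1/p). \tag{3}$$

Let $S=\{i:|c_i|\le\frac14\}$. The pyramids with apex $c$ over the facets of $K$ have disjoint interiors. Hence $\sum_{i\in S}\alpha_i/(4n)\le p$, and so $\sum_{i\in S}\alpha_i^2\le4np$. By the Cauchy–Schwarz inequality, (3) and $p\ln(1/p)\le1/e$,
$$\sum_{i\in S}|c_i|\alpha_i\le\sqrt{\tfrac23\,n\,p\ln(1/p)}\le\tfrac12\sqrt n.$$

To treat the other indices, let $\ell_i$ be the width of $K$ in direction $i$. If $\alpha_i>0$, then $K$ contains a pyramid with base area $\alpha_i$ and height $\ell_i$. Thus $\alpha_i\ell_i\le np$ for all $i$. For $j\ne i$ we also have $\alpha_j\le\ell_i$, and therefore $\alpha_i\alpha_j\le np$. So at most one of the $\alpha_i$ exceeds $\sqrt{np}$.

By (3), at most $\frac83\ln(1/p)$ indices lie outside $S$. Using $|c_i|\le\frac12$ and $\sqrt p\,\ln(1/p)\le2/e$, we get
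$$\sum_{i\notin S}|c_i|\alpha_i\le\frac12+\frac43\sqrt{np}\,\ln(1/p)\le\frac12+\sqrt n.$$
The two estimates add up to at most $2\sqrt n$. ■

Our grid becomes finer towards the boundary of the cube.

**Definition 3.2.** Let $g(t)=e^t/(1+e^t)$ and $\theta\in[0,1)$. The intervals
$$I_j=[g(\theta+j),\,g(\theta+j+1)],\qquad j\in\mathbb Z,$$
cover $(0,1)$. The boxes $I_{j_1}\times\dots\times I_{j_n}$ are called the *cells* of the grid $\mathcal G_\theta$.

Since $g'(t)\le\min\{\frac14,e^{-|t|}\}$, the square roots of the lengths of the intervals $I_j$ add up to at most $\frac12+2\sum_{j\ge0}e^{-j/2}<6$. Consequently

$$\sum_{B\in\mathcal G_\theta}\sqrt{\operatorname{vol}(B)}\le6^n. \tag{4}$$

Let $L\subseteq[0,1]^n$ be any $n$-dimensional polytope. For a cell $B$ with $\operatorname{vol}(L\cap B)>0$, let $c_B$ be the centroid of $L\cap B$. Summing over these cells, we define

$$\Phi_\theta(L):=\sum_B\int_{\partial L\cap\operatorname{int}B}\nu^T(y-c_B)\,d\sigma(y).$$

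All integrands are nonnegative, because $c_B\in L$. The number $\Phi_\theta(L)/n$ is the total volume of the pyramids mentioned in the introduction.

**Lemma 3.3.** Every $n$-dimensional polytope $L\subseteq[0,1]^n$ satisfies
$$\int_0^1\Phi_\theta(L)\,d\theta\le3\sqrt n .$$

**Proof.** For $t\in(0,1)$, let $m_\theta(t)$ be the midpoint of the interval $I_j$ that contains $t$. The choice at the endpoints of the intervals will not matter. Put $\Gamma=\partial L\cap(0,1)^n$.

For all but finitely many $\theta$, no facet of $L$ lies in a hyperplane of the grid. Then almost every point of $\Gamma$ is interior to a cell. We apply Lemma 3.1 to the polytopes $L\cap B$. Since the volumes of all cells add up to $1$, we obtain

$$\Phi_\theta(L)\le2\sqrt n+\int_\Gamma\ \sum_{i=1}^n\nu_i\,\big(y_i-m_\theta(y_i)\big)\,d\sigma(y). \tag{5}$$

We now average over $\theta$. Define
$$T_u(t)=g\big(g^{-1}(t)+u\big)=\frac{e^ut}{1-t+e^ut}.$$
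If $\theta$ is uniformly distributed, the interval containing $t$ is $[T_{-u}(t),T_{1-u}(t)]$, with $u$ uniformly distributed in $[0,1)$. Therefore
$$\psi(t):=\int_0^1\big(t-m_\theta(t)\big)\,d\theta=t-\frac12\int_{-1}^1T_u(t)\,du.$$
The right-hand side is smooth on $[0,1]$ and vanishes at $t=0$ and $t=1$. For $|u|\le1$ we have $e^{-1}\le T_u'\le e$, so $|\psi'|\le2$.

The vector field $(\psi(y_1),\dots,\psi(y_n))$ has no flux through the boundary of the unit cube. By Fubini's theorem and the divergence theorem, the average of the integral in (5) is thus
$$\int_LZ(y)\,dy,\qquad\text{where } Z(y)=\sum_{i=1}^n\psi'(y_i).$$
For $y$ uniformly distributed in the cube, $Z$ is a sum of $n$ independent terms, each with mean $\psi(1)-\psi(0)=0$ and variance at most $4$. Hence
$$\int_LZ\,dy\le\mathbb E\max\{Z,0\}=\tfrac12\,\mathbb E|Z|\le\sqrt n .$$
Together with (5), this proves the lemma. ■

## 4 The number of facets of an integer polytope in a box

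A facet contributes much to $\Phi_\theta$ unless it passes close to the centroids $c_B$. We first show that a piece of reasonably large volume admits only few such facets. We then dispose of the pieces of small volume.

We use the Blaschke–Santaló inequality in the following form (see [13]). If a convex body $K\subseteq\mathbb R^n$ has its centroid at the origin, then
$$\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\omega_n^2\le(2\pi e/n)^n,$$
where $\omega_n$ is the volume of the Euclidean unit ball.

**Lemma 4.1.** Let $K\subseteq[0,1]^n$ be an $n$-dimensional polytope with centroid $c$, and let $R>0$. The set
$$D(K):=\{w\in\mathbb R^n: w^T(y-c)\le nR\ \text{ for all }y\in K\}$$
can be covered by at most $43^n/\operatorname{vol}(K)$ cubes of side $R$.

**Proof.** The set $D(K)=nR\,(K-c)^\circ$ is bounded. Choose a maximal subset whose points have pairwise distances greater than $R/2$ in the maximum norm. The cubes of side $R$ centered at these points cover $D(K)$, and the cubes of side $R/2$ centered at them are disjoint.

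If $z\in[-\frac R4,\frac R4]^n$ and $y\in K$, then $z^T(y-c)\le nR/4$. So the smaller cubes lie in $\frac54nR\,(K-c)^\circ$. Their number is at most
$$\frac{(5nR/4)^n\,(2\pi e/n)^n}{(R/2)^n\,\operatorname{vol}(K)}=\frac{(5\pi e)^n}{\operatorname{vol}(K)},$$
and $5\pi e<43$. ■

A piece of small volume may still carry a large part of the boundary. To avoid this, we push the facets of $Q$ outwards by a random distance. Write $Q=\{y:\nu_F^Ty\le\beta_F\text{ for all }F\}$. For $0<\tau<\frac1{2n}$, set
$$Q_\tau=\{y\in[0,1]^n:\nu_F^Ty\le\beta_F+\tau\text{ for all }F\},\qquad F_\tau=F+\tau\nu_F .$$
Then $F_\tau\subseteq(0,1)^n$. Since $\nu_G^T\nu_F\le1$ for every facet $G$, the set $F_\tau$ lies in $Q_\tau$, and hence in a facet of $Q_\tau$ with normal $\nu_F$.

Given $\theta$ and $\tau$, call a cell $B\in\mathcal G_\theta$ *light* if $\operatorname{vol}(Q_\tau\cap B)<144^{-n}$, and *heavy* otherwise. Let
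$$\Theta(\theta,\tau):=\sum_{B\text{ light}}\ \sum_F\sigma(F_\tau\cap B).$$

**Lemma 4.2.** For every $\theta$, the mean of $\Theta(\theta,\tau)$ over $\tau\in(0,\frac1{2n})$ is at most $2n\,2^{-n}$.

**Proof.** If $x\in F$ and $\tau>0$, then $x$ is the point of $Q$ nearest to $x+\tau\nu_F$. Hence the sets $F_\tau$ are pairwise disjoint for distinct pairs $(F,\tau)$.

Fix a cell $B$, and let $T$ be the set of all $\tau$ for which $B$ is light. The integral $\int_T\sum_F\sigma(F_\tau\cap B)\,d\tau$ is the volume of a subset of $\bigcup_{\tau\in T}(Q_\tau\cap B)$. The sets in this union increase with $\tau$, so its volume is at most
$$\min\{144^{-n},\operatorname{vol}(B)\}\le12^{-n}\sqrt{\operatorname{vol}(B)}.$$
Summing over $B$ and using (4), we find $\int_0^{1/(2n)}\Theta(\theta,\tau)\,d\tau\le2^{-n}$. ■

**Theorem 4.3.** There is an absolute constant $C$ such that, for all $n\ge2$ and $V\ge1$,
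$$\phi(n,V)\le C\,\frac{n!}{n^{5/2}}\;V^{\frac{n-1}{n+1}}.$$

**Proof.** Since $\Lambda$ increases with $V$, it suffices to bound the number $N$ of facets of the polytope $P$ of Section 2. Put
$$\eta=\tfrac12\,10^{-14},\qquad R=\eta\,n\,V^{\frac2{n+1}} .$$

Fix $\tau$, and fix $\theta$ such that no facet of $Q_\tau$ lies in a hyperplane of the grid. For each $\tau$ this excludes only finitely many $\theta$. Call a facet $F$ *exceptional* if $w_F\in[-\frac R2,\frac R2]^n$, or if $w_F\in D(Q_\tau\cap B)$ for some heavy cell $B$.

(i) *The exceptional facets.* There are at most $144^n$ heavy cells. By Lemma 4.1, the vectors $w_F$ of the exceptional facets are covered by at most
$$1+(43\cdot144^2)^n\le10^{6n}$$
cubes of side $R$. By Lemma 2.2, the number of exceptional facets is at most $E:=10^{6n}U(R)$. This bound does not depend on $\theta$ or $\tau$.

Write $W=V^{(n-1)/(n+1)}$. Our choice of $R$ gives
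$$\frac{(2R)^n}V=10^{-14n}\,n^nW,\qquad 2(2nR)^{\frac{n-1}2}=2\cdot10^{-7(n-1)}\,n^{n-1}W.$$
Since $n^n\le e^nn!$, it follows that
$$E\le10^{6n}+2\cdot10^7\,(e/10)^n\,n!\,W.$$
The sequences $10^{6n}n^{5/2}/n!$ and $(e/10)^nn^{5/2}$ are bounded, and $W\ge1$. Therefore $E\le C_1\Lambda(n,V)$ with an absolute constant $C_1$.

(ii) *The other facets.* Let $F$ be a facet that is not exceptional. Write $\sigma(F)=\sigma(F_\tau)=h_F+l_F$, where $h_F$ and $l_F$ are the areas of the parts of $F_\tau$ in heavy and in light cells.

Let $B$ be heavy, let $c_B$ be the centroid of $Q_\tau\cap B$, and let $y\in F_\tau\cap B$. The point $y$ maximizes the linear function $w_F$ over $Q_\tau\cap B$. As $w_F\notin D(Q_\tau\cap B)$, we have
$$\nu_F^T(y-c_B)>\frac{nR}{\|w_F\|}.$$
So $F_\tau$ contributes at least $nR\,h_F/\|w_F\|$ to $\Phi_\theta(Q_\tau)$. Moreover $\|w_F\|>R/2$, and so $l_F/\|w_F\|\le2l_F/R$.

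We sum over the facets that are not exceptional. By Lemma 2.1, and because the integrands in $\Phi_\theta$ are nonnegative,

$$\frac{N-E}{e\,(n-1)!\,V}\le\sum_F\frac{h_F+l_F}{\|w_F\|}\le\frac{\Phi_\theta(Q_\tau)}{nR}+\frac{2\,\Theta(\theta,\tau)}R. \tag{6}$$

(iii) *Averaging.* The left-hand side of (6) does not depend on $\theta$ or $\tau$. By Lemmas 3.3 and 4.2, the mean of the right-hand side is at most
$$\frac1R\Big(\frac3{\sqrt n}+4n\,2^{-n}\Big)\le\frac6{R\sqrt n}.$$
Hence
$$N\le E+\frac{6e\,(n-1)!\,V}{R\sqrt n}\le\Big(C_1+\frac{6e}\eta\Big)\Lambda(n,V).\qquad ■$$

Since $\Lambda(n,1)\le(n-2)!/\sqrt n$, we obtain the following consequence.

**Corollary 4.4.** For $n\ge2$, an $n$-dimensional 0/1 polytope has at most $C\,(n-2)!/\sqrt n$ facets.

## 5 Explicit polytopes

We first show that Theorem 4.3 is sharp. Lifting integer points to a paraboloid is the classical way to attain the exponent $\frac{n-1}{n+1}$. We use Voronoi's principal quadratic form, which induces the Freudenthal triangulation. To obtain the right power of $n$, we keep only the points whose height is close to the mean height.

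**Theorem 5.1.** Let $n\ge6$ and $V\ge n^6$, and put $\kappa=\min\{1,\,V^{1/(n+1)}/\sqrt n\}$. Then
$$\phi(n,V)\ge\frac\kappa{54}\,\Lambda(n,V).$$
In particular, $\phi(n,V)\ge\Lambda(n,V)/54$ if $n\ge 6$ and $V\ge n^n$.

**Proof.** Put
$$k=\lceil V^{1/(n+1)}\rceil,\qquad h=n^{3/2}k^2/\kappa,\qquad s_n=\lfloor4h\rfloor+1 .$$
Then

$$s_n\le5h\le20\,n^{3/2}\,V^{2/(n+1)}/\kappa . \tag{7}$$

As $\kappa\ge n^{-1/2}$ and $V^{(n-1)/(n+1)}\ge n^4\ge20n^2$, we have $s_n\le V$. On the other hand, $k^{n-1}s_n\ge k^{n+1}\ge V$.

Start with $s_1=\dots=s_{n-1}=k$. Lower these numbers one unit at a time, keeping them positive, until $s_1\cdots s_n\le V$. Each step loses a factor of at most $2$, so we end with
$$V/2\le s_1\cdots s_n\le V.$$

Let $\rho:\mathbb R\to\mathbb R$ be the piecewise linear interpolation of $t^2$ at the integers. On the box $Y=\prod_{i=1}^{n-1}[0,s_i]$ define the convex function
$$q(y)=\sum_{0\le i<j\le n-1}\rho(y_i-y_j),\qquad\text{where } y_0:=0 .$$
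The hyperplanes on which some difference $y_i-y_j$ is an integer cut $Y$ into $(n-1)!\,s_1\cdots s_{n-1}$ simplices. These have integer vertices and equal volumes, and $q$ is affine on each of them.

Distinct simplices carry distinct affine functions. Otherwise $q$ would, by convexity, be affine on a segment joining their interiors, although one of its convex summands has a break point on that segment.

Each variable $y_i$ occurs in $n-1$ summands, and on $Y$ every summand takes values in $[0,k^2]$. Let $y$ be uniformly distributed in $Y$, and let $\mu$ be the mean of $q(y)$. A function of independent variables that changes by at most $c_i$ when the $i$-th variable is changed has variance at most $\frac14\sum_i c_i^2$ (see [5, Chapter 3]). So the variance of $q(y)$ is at most $n^3k^4/4\le h^2/4$. By Chebyshev's inequality, at least three quarters of the simplices contain a point with $|q-\mu|\le h$. Call these simplices *central*.

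On one simplex each summand varies by at most $2k$. So $q$ varies there by at most $n^2k$, which is at most $h$ because $k\ge\kappa\sqrt n$. Thus all vertices of central simplices satisfy $|q-\mu|\le2h$. Let
$$P=\operatorname{conv}\big\{(y,q(y)+\varepsilon):\ y\in Y\cap\mathbb Z^{n-1},\ |q(y)-\mu|\le2h,\ \varepsilon\in\{0,1\}\big\}.$$
This is an $n$-dimensional integer polytope, and an integer translate of it lies in the box $0\le x\le s$.

If $\ell$ is the affine function of a central simplex, then $\ell\le q$ on $Y$. Hence $x_n\ge\ell(x_1,\dots,x_{n-1})$ is valid for $P$. It is tight at the $n$ lifted vertices of the simplex, so it defines a facet. By (7), the number of these facets is at least
$$\frac34\,(n-1)!\,\frac V{2s_n}\ge\frac{3\kappa}{160}\,\Lambda(n,V).\qquad ■$$

We now return to the sequential knapsack polytope. An $n$-element set has at most $2^nn!$ ordered partitions of subsets. The description in [12] therefore shows that this polytope has at most $2^nn!+n$ facets, whatever the bounds $s_i$ are. The next theorem shows that this estimate is correct up to a factor $2^{O(n)}$. As in [12], we choose each new coefficient as an increment of the value function of the items introduced earlier. The merging and grouping of increments is the operation known from the package-merge algorithm [10].

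**Theorem 5.2.** For $n=6\cdot2^k+3k-1$, $k=1,2,\dots$, there are positive integers $a_1\mid a_2\mid\dots\mid a_n$ and $b$ such that $\operatorname{conv}\{x\in\{0,1\}^n:a^Tx\le b\}$ has at least $n!/2^{O(n)}$ facets.

**Proof.** We add items in steps. At every stage we have weights $a$, values $\gamma$, an integer $b$, a common multiple $f$ of the weights, and a list $v_1>\dots>v_m$. For $r\in\mathbb Z$, let $X_r$ be the set of 0/1 vectors with $a^Tx=b+rf$, and let $O_r$ be the set of maximizers of $\gamma^Tx$ over $X_r$. We maintain two properties.

(i) $X_r\neq\emptyset$ if and only if $0\le r\le m$. For $1\le r\le m$, the maximum over $X_r$ exceeds the maximum over $X_{r-1}$ by $v_r$.

(ii) Every linear function that is constant on each of the sets $O_0,\dots,O_m$ is a linear combination of $a$ and $\gamma$.

We start with two items of weight $1$ and values $1$ and $0$, with $b=0$, $f=1$ and the list $(1,0)$. Both properties hold.

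A step adds items of weight $f$ whose values are taken from the list. It then replaces $b$ by $b+f$ and $f$ by $tf$. There are three types of steps.

| Type | New items | $t$ | New list | New length |
|---|---|---|---|---|
| A | three of value $v_j$ for each $j$ | 2 | $2v_1,\ v_1+v_2,\ 2v_2,\ \dots,\ 2v_m$ | $2m-1$ |
| B | one of value $v_j$ for each $j$ | 2 | $v_1+v_2,\ \dots,\ v_{m-1}+v_m$ | $m-1$ |
| C ($m$ odd) | one of value $v_j$ for each odd $j$ | 3 | $v_1+v_2+v_3,\ v_3+v_4+v_5,\ \dots$ | $\frac{m-1}2$ |

We check (i). A point of the new set $X_{r'}$ consists of a point of an old set $X_r$ and of $1+tr'-r$ new items. Merge the old list and the values of the new items into one nonincreasing list. Up to a constant, the maximum over the new set $X_{r'}$ is the sum of the first $1+tr'$ entries of the merged list. The set is nonempty exactly when $1+tr'$ lies between $0$ and the length of that list. This gives (i) with the lists in the table, which are strictly decreasing.

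We check (ii). Call the gap after entry $1+tr'$ of the merged list a *cut*. Whenever an item of value $v_j$ is added, some cut separates two entries equal to $v_j$. For that cut, maximizers with $r=j-1$ and with $r=j$ both exist. In each of the three types, every $r\in\{0,\dots,m\}$ arises in this way.

Now let $\alpha$ be constant on each new set $O_{r'}$. In a maximizer, the old part may be replaced by any other point of the same old set $O_r$. So the restriction of $\alpha$ to the old items is constant on each old set $O_r$, and it equals $\lambda a+\mu\gamma$ for some $\lambda,\mu$.

Let $i$ be a new item of value $v_j$. At a cut inside the run of entries equal to $v_j$, we can choose two maximizers that agree on all other new items. One has $r=j-1$ and contains $i$, and the other has $r=j$ and omits $i$. Comparing them gives $\alpha_i=\lambda f+\mu v_j$. This proves (ii).

Apply $k$ steps of type A, two of type B and $k$ of type C. The length of the list goes from $2$ to $2^k+1$, then to $2^k-1$, and finally to $0$. The numbers $n_l$ of items added in the steps are
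$$3(2^j+1)\ \ (0\le j<k),\qquad 2^k+1,\qquad 2^k,\qquad 2^j\ \ (k>j\ge0).$$
Together with the two initial items, this gives $n$ items.

Let $P$ be the final knapsack polytope. It has dimension $n$, because no weight exceeds $b$. The set $\operatorname{conv}O_0$ is a face of $P$ contained in the proper face $G=\{x\in P:a^Tx=b\}$. By (ii), it has dimension $n-2$, and the linear functions that are constant on it are spanned by $a$ and $\gamma$.

We may permute the values among the items added in any one step. Distinct vectors $\gamma$ obtained in this way span distinct planes with $a$, since they all begin with $(1,0)$ while $a$ begins with $(1,1)$. They therefore give distinct faces of dimension $n-2$ in $G$. In particular, $G$ is a facet. Each of these faces is the intersection of $G$ with another facet of $P$, and these other facets are distinct.

No value is used more than three times in a step. Using $\ln z\le\sqrt z$, we see that the number of vectors $\gamma$ is at least
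$$\prod_l\frac{n_l!}{2^{n_l}}\ \ge\ \Big(\frac n{2e}\Big)^{n-2}\exp\Big(-\sum_ln_l\ln\frac n{n_l}\Big)\ \ge\ \Big(\frac n{2e}\Big)^{n-2}\exp\Big(-\sqrt n\sum_l\sqrt{n_l}\Big).$$
Since $\sum_l\sqrt{n_l}=O(2^{k/2})=O(\sqrt n)$, the theorem follows. ■

**Example 5.3.** For $k=1$ the successive lists are $(1,0)$, $(2,1,0)$, $(3,1)$, $(4)$ and the empty list. The knapsack constraint is
$$x_1+\dots+x_8+2(x_9+x_{10}+x_{11})+4(x_{12}+x_{13})+8x_{14}\le15 .$$
One of the faces of dimension $12$ is spanned by the solutions of weight $15$ that satisfy
$$x_1+x_3+x_4+x_5+2x_9+x_{10}+3x_{12}+x_{13}+4x_{14}=10 .$$
Permuting the values within the steps gives $20\cdot6\cdot2=240$ such faces. ■

## 6 Extensions

Theorem 4.3 also holds for integer polytopes of dimension $m$ with $2\le m<n$. Such a polytope is affinely isomorphic to its projection onto $m$ suitable coordinates. The projection is an integer polytope in a box of volume at most $V$, and $\Lambda(m,V)\le\Lambda(n,V)$.

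We have not tried to optimize the constant $C$, and the value given by our proof is very large. Corollary 4.4 improves the order of growth in [7], but not the numerical bounds in moderate dimensions.

The boxes in Theorem 5.1 have one side that is much longer than the others. The theorem therefore does not show that Theorem 4.3 is sharp for every shape of box, and in particular it says nothing about cubes. For $n\ge6$ and $n^6\le V<n^n$, our two bounds on $\phi(n,V)$ differ by a factor of at most $O(\sqrt n)$. For 0/1 polytopes, Corollary 4.4 and [6] give
$$(n-O(\log n))!\ \le\ \phi(n,1)\ \le\ C\,\frac{n!}{n^{5/2}} .$$
We do not know whether the exponent $5/2$ is correct here. By Theorem 5.1, any further improvement must use a property of the unit cube that fails for general boxes.
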